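# Exact Reflection Centers for Patchwork Rejection from Bernoulli Sums and Other Ratio–Convex Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patchwork rejection flattens a unimodal histogram $f$ by point reflections. Stadlober and Zechner certified a reflection center $k$ by a family of sufficient inequalities, which they verified for binomial, Poisson and hypergeometric distributions. We show that this hypothesis can be deleted whenever $f$ is log–concave and both ratios $f(j\pm1)/f(j)$ are convex in $j$. A nontrivial center in the support is then valid if and only if $f(k-1)+f(k+1)\le 2f(k)$. The class contains all sums of independent Bernoulli variables. For such sums, with mean $\mu$ and variance $\sigma^2>0$, we prove that the inequality holds within distance $\sqrt{\sigma^2+1/4}-1/2$ of $\mu$ and fails at all points of the support beyond distance $\sqrt{\sigma^2+1/4}+1/2$. Both bounds are sharp. We also give a new sufficient condition for arbitrary discrete unimodal distributions. With geometric tails, the resulting generator needs on average at most $3/2$ trials per variate throughout the ratio–convex class.

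*Categories and Subject Descriptors:* G.3 [**Probability and Statistics**]: Random number generation

*General Terms:* Algorithms, Theory

*Additional Key Words and Phrases:* Patchwork rejection, Poisson binomial distributions, points of inflection, log–concavity

## 1 Introduction

A rejection method with a constant hat function becomes more efficient if the top of the target histogram is cut off and turned over into the empty space above its flanks. The idea goes back to the gamma generator of Minh [12]. Patchwork algorithms for continuous distributions were developed further in [8] and [16]. The main difficulty is to find *reflection centers* for which the moved pieces do not overlap the rest of the histogram.

For discrete distributions the closest earlier work is that of Stadlober and Zechner [14]. They observe that concavity of the histogram at the center is necessary. Their main result (Theorem 1 of [14], with Theorem 2 for the other side of the mode) makes it sufficient by adding a family of inequalities whose number grows with the distance from the mode. These are checked by separate polynomial calculations for the binomial and hypergeometric distributions, with the Poisson distribution as a limit. The worst–case cost of the generators is determined numerically. In contrast, the universal generators of [2], [5], [6] and [11] have proven bounds over large nonparametric classes.

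In this paper we solve the center problem for a nonparametric class, the *ratio–convex* distributions. There the necessary condition alone is sufficient, and it can be dispensed with only for the two trivial centers. By inequalities of Hillion and Johnson [4], the class contains every Bernoulli sum, and hence all discrete distributions treated in [14]. Some restriction is needed, since the conclusion fails for a negative binomial distribution.

For Bernoulli sums we also locate the centers. Darroch [1] showed that these distributions are bell–shaped and have their mode within one unit of the mean. Related results are found in [13], a theory of bell–shaped sequences in [10], and mean thresholds for comparing two nonadjacent probabilities in [9]. We prove a sharp second–order counterpart of Darroch's rule. The mean and variance determine each outermost center up to one unit, and a single test settles the choice.

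Section 2 contains the exact criterion (Theorem 1), the location of the centers (Theorem 2), and a sufficient condition for general unimodal distributions (Theorem 3). Section 3 states a sampling procedure and bounds its expected number of trials (Theorem 4). The bound is proved in Appendix A. We report no timing experiments.

## 2 Valid Reflection Centers

Let $f$ be a unimodal probability function on $\mathbb Z$ with a mode $m$. Its support $\Omega$ is an interval, assumed to have at least two points. Put $D(j)=f(j)-f(j-1)$, and for $j\in\Omega$ put

$$a(j)=\frac{f(j+1)}{f(j)},\qquad b(j)=\frac{f(j-1)}{f(j)},\qquad \delta(j)=1-a(j)b(j).$$

The *width* of a center $k\in\Omega$ is $d=m-1-k$ if $k<m$, and $d=k-m$ if $k\ge m$. As in [14, (10), (11)], the center is *valid* if

$$f(k-i)+f(k+i)\le 2f(k),\qquad 1\le i\le d. \tag{1}$$

Centers of width $0$ are *trivial*. In [14] it is also required that $k\pm d\in\Omega$. This can be imposed separately, and our procedure does not need it.

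Every nontrivial valid center belongs to the set of *candidates*

$$V=\{k\in\Omega:\ f(k-1)+f(k+1)\le 2f(k)\}.$$

After denominators are cleared, the additional hypothesis 4(b) of [14, Theorems 1 and 2] reads

$$D(k+i+1)D(k-i+1)-D(k+i)D(k-i)\ \begin{cases}\le 0,& k<m,\\ \ge 0,& k>m,\end{cases}\qquad 1\le i<d. \tag{2}$$

Below, "by symmetry" refers to replacing $f(j)$ by $f(-j)$.

### 2.1 Ratio–convex distributions

We call $f$ *ratio–convex* if it is log–concave and both $a$ and $b$ are convex on $\Omega$.

A *finite Bernoulli sum* is the law of $c+X_1+\dots+X_n$, where $c\in\mathbb Z$ and the $X_i$ are independent Bernoulli variables with arbitrary parameters. A *Bernoulli sum* is a weak limit of such laws. All these laws are log–concave. The approximating laws therefore eventually have a common geometric bound on their tails, so means and variances converge too.

Hillion and Johnson [4, Theorem A.2 and Corollary A.3] proved that finite Bernoulli sums satisfy

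$$f(j\mp1)\big(f(j\pm1)^2-f(j)f(j\pm2)\big)\le f(j\pm1)\big(f(j)^2-f(j-1)f(j+1)\big). \tag{3}$$

The following lemma only reformulates their result, and no novelty is claimed for it.

**Lemma 1.** (Ratio–convexity)

(a) *$f$ is ratio–convex if and only if $\delta>0$ on $\Omega$ and $|1/\delta(j+1)-1/\delta(j)|\le1$ whenever $j,j+1\in\Omega$.*

(b) *Every Bernoulli sum is ratio–convex.*

**Proof.** At an interior point $j$ of $\Omega$ we have $b(j+1)/b(j)=1/(1-\delta(j))$ and $b(j-1)/b(j)=1-\delta(j-1)$, and symmetrically for $a$. So convexity of $a$ and $b$ at $j$ means

$$(1-\delta(j))\,\delta(j\pm1)\le\delta(j). \tag{4}$$

Suppose that $f$ is ratio–convex and $\delta(j)=0$. Then $j$ is interior and (4) gives $\delta(j\pm1)=0$. Repeating this, $f$ would be geometric on all of $\mathbb Z$, which is impossible. For positive $\delta$, (4) reads $1/\delta(j)\le 1+1/\delta(j\pm1)$. At an end point of $\Omega$ this is trivial, since $\delta=1$ there. This proves (a).

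Inequality (3) passes to weak limits, and division by $f(j\pm1)f(j)^2$ turns it into (4). This proves (b). □

**Theorem 1.** (Exact criterion)
*Let $f$ be ratio–convex.*

1. *$V$ is a finite interval containing every mode.*
2. *Let $u\le v$ and $f(u)+f(v)>0$. If $f(u-1)+f(v+1)\le f(u)+f(v)$, then $f(u-i)+f(v+i)$ is nonincreasing in $i\ge0$.*
3. *A nontrivial center $k\in\Omega$ is valid if and only if $k\in V$. For $k\in V$ the inequality in (1) holds for all $i\ge1$.*

**Proof. Part 1.** Modes clearly belong to $V$. Let $m_0$ be the smallest mode. By log–concavity, $D>0$ exactly on $\Omega_+=\{j\in\Omega: j\le m_0\}$. On this set $1-b$ is positive and concave, so $h=1/(1-b)=f/D$ is convex. For $j,j+1\in\Omega_+$ we have

$$h(j+1)-h(j)-1=f(j)\left(\frac1{D(j+1)}-\frac1{D(j)}\right).$$

Hence $j\in V$, that is $D(j+1)\le D(j)$, if and only if $h(j+1)-h(j)\ge1$. By convexity of $h$, once this holds it continues to hold up to the mode. A positive increasing sequence cannot be concave on a left half–line, so $V$ is bounded below. The right side follows by symmetry.

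We have also shown that $D$ is unimodal on $\Omega_+$.

**Part 2.** The hypothesis says $D(v+1)\le D(u)$. It suffices to prove $D(v+2)\le D(u-1)$. This step can then be repeated until the sum vanishes, after which it stays zero.

Suppose that $D(v+2)>D(u-1)$. Then $D(v+2)>0$ or $D(u-1)<0$, and by symmetry we may assume the former. Thus $v+2\in\Omega_+$, so $f(v)\ge f(u)$ and hence $f(v)>0$. It follows that $D(u)\ge D(v+1)>0$, and therefore $u,\dots,v+2\in\Omega_+$. Put

$$x=1-b(u)=\frac{D(u)}{f(u)}\in(0,1],\qquad y=a(v)-1=\frac{D(v+1)}{f(v)}>0 .$$

Since $D$ is unimodal on $\Omega_+$, we have $D(j)\ge D(v+1)$ for $u\le j\le v+1$. Consequently

$$\frac1y-\frac1x\ \ge\ \frac{f(v)-f(u)}{D(v+1)}\ \ge\ v-u ,$$

which gives

$$1-a(v)b(u)=x-y+xy\ \ge\ (v-u+1)\,xy. \tag{5}$$

Convexity of $b$ yields

$$b(v+2)-b(v+1)\ge\frac{b(v+1)-b(u)}{v-u+1}.$$

Multiplying by $a(v)=1/b(v+1)$ and using (5), we get $a(v+1)\le(1+y)/(1+xy)$. Hence

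$$D(v+2)=f(v+1)\big(a(v+1)-1\big)\le \kappa\, D(v+1),\qquad \kappa=\frac{(1-x)(1+y)}{1+xy}. \tag{6}$$

In particular $\kappa>0$, so $x<1$ and $u-1\in\Omega$.

Next we claim that $b(u-1)\le(1-x)/(1+xy)$. This is trivial if $u-2\notin\Omega$. Otherwise convexity of $a$ yields

$$a(u-2)-a(u-1)\ge\frac{a(u-1)-a(v)}{v-u+1},$$

and the claim follows on multiplying by $b(u)=1/a(u-1)$ and using (5). Therefore

$$D(u-1)=(1-x)f(u)\big(1-b(u-1)\big)\ge\kappa\, D(u). \tag{7}$$

Now (6) and (7) give $D(v+2)\le D(u-1)$, a contradiction.

**Part 3.** Necessity is the case $i=1$ of (1). For sufficiency apply part 2 with $u=v=k$. □

Part 2 with $v=u+1$ gives the same criterion for reflections about the boundary between two cells.

**Applications**

Binomial and Poisson distributions are ratio–convex by Lemma 1. For Fisher's noncentral hypergeometric distribution, $f(j)\propto\binom Mj\binom{N-M}{n-j}\omega^j$ with $\omega>0$, we have

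$$b(j)=\frac1\omega\cdot\frac{j}{M-j+1}\cdot\frac{N-M-n+j}{n-j+1}.$$

This is a product of nonnegative increasing convex functions, so it is increasing and convex. Symmetrically, $a$ is convex. The case $\omega=1$ replaces the polynomial estimates of [14, Appendix A].

Theorem 1 applies just as directly to

- the Bessel distributions, where $b(j)=j(j+\nu)/\lambda$ with $\nu>-1$, and
- the Conway–Maxwell–Poisson distributions with $\nu\ge1$, where $b(j)=j^\nu/\lambda$.

In both cases $\lambda>0$, and $a(j)=1/b(j+1)$ is convex on $j\ge0$.

### 2.2 Bernoulli sums

In the three families of [14], membership in $V$ is a quadratic inequality in $k$. For a general Bernoulli sum two moments determine $V$ almost completely.

**Theorem 2.** (Location of the centers)
*Let $f$ be a Bernoulli sum with mean $\mu$ and variance $\sigma^2>0$, and put $\rho=\sqrt{\sigma^2+\frac14}$.*

1. *The set of candidates satisfies*
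$$\{k\in\mathbb Z:|k-\mu|\le\rho-\tfrac12\}\ \subseteq\ V\ \subseteq\ \{k\in\mathbb Z:|k-\mu|\le\rho+\tfrac12\}. \tag{8}$$
2. *Let $K_+=\lfloor\mu+\rho+\frac12\rfloor$ and $K_-=\lceil\mu-\rho-\frac12\rceil$. Then $\max V\in\{K_+-1,K_+\}$ and $\min V\in\{K_-,K_-+1\}$.*
3. *Neither constant $\frac12$ in (8) can be decreased, even for large $\sigma$.*

**Proof. Part 1.** Let $X$ have law $f$ and put $t=\mu-k$. We have to show

$$k\in V\ \Longrightarrow\ t^2-|t|\le\sigma^2,\qquad\quad k\notin V\ \Longrightarrow\ t^2+|t|>\sigma^2. \tag{9}$$

*Points outside the support.* By symmetry let $k<\ell=\min\Omega$, and put $Y=X-\ell$. Since $b$ is convex and $b(\ell)=0$, the function $\psi(j)=(j+1)a(\ell+j)$ is nonincreasing. Hence

$$E\,Y(Y-1)=E\,Y\psi(Y)\le EY\cdot E\psi(Y)=(EY)^2 .$$

So $\sigma^2\le EY<t$, and (9) holds.

From now on let $k\in\Omega$, and write

$$A=a(k)-1,\qquad B=1-b(k),\qquad \delta=\delta(k)=B-A+AB>0 .$$

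Then $k\in V$ if and only if $A\le B$.

*Bounds involving the mean.* If $k+1\in\Omega$, convexity gives $b(j)\ge b(k)+(j-k)\delta/a(k)$ on $\Omega$. Since $E\,b(X)\le1$, we obtain $t\delta\le(1+A)B=\delta+A$. This also holds if $k=\max\Omega$, where $t\le0$ and $A=-1$. Together with the symmetric statement we have

$$(t-1)\,\delta\le A,\qquad (t+1)\,\delta\ge B. \tag{10}$$

If $k$ is a mode, then $A\le0\le B$. In that case (10) gives Darroch's bound $|t|\le1$, and (9) holds. Otherwise we may assume by symmetry that $A>0$, and then $B>0$ by log–concavity.

*Bounds involving the variance.* We claim that for $A,B>0$

$$t\ge\sigma^2\min(A,B),\qquad (t-1)(1+A)\le\frac{\sigma^2A^2}{\min(A,B)}. \tag{11}$$

Both inequalities pass to weak limits. So let $X$ be a finite sum with parameters $p_i=1-q_i\in(0,1)$, and put

$$D_i(j)=P(X-X_i=j)-P(X-X_i=j-1).$$

Conditioning on $X_i$ gives $E[(p_i-X_i)\mathbf 1_{\{X=j\}}]=p_iq_iD_i(j)$. Summation yields the standard identity

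$$(\mu-j)f(j)=\sum_i p_iq_i\,D_i(j). \tag{12}$$

Fix $i$, drop the index from $p_i$ and $q_i$, and let $G_s=D_i(k+s)/f(k)$. Then

$$A=qG_1+pG_0,\qquad B=qG_0+pG_{-1}.$$

Up to a shift, the $D_i(j)$ are the coefficients of the real–rooted polynomial $(1-z)\prod_{l\ne i}(q_l+p_lz)$. Newton's inequalities [3, Theorem 51] hold for real roots of either sign and imply $G_0^2\ge G_{-1}G_1$. Thus $pqG_0^2\ge(A-pG_0)(B-qG_0)$. The quadratic terms cancel, and we get

$$G_0\ge\frac{AB}{qA+pB}\ge\min(A,B),\qquad G_1=\frac{A-pG_0}{q}\le\frac{A^2}{qA+pB}\le\frac{A^2}{\min(A,B)} .$$

Inserting these bounds into (12) at $j=k$ and $j=k+1$ proves (11). In particular $t>0$.

*Conclusion.* Let $k\in V$, so that $A\le B$. Then $\delta\ge AB\ge A^2$, and (10) gives $t\le(1+A)/A$. For $t\ge1$ the second inequality of (11) now yields

$$t(t-1)\le\frac{(t-1)(1+A)}{A}\le\sigma^2 .$$

For $0<t<1$ the same bound is trivial.

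Let $k\notin V$, so that $A>B$. If $B<1$, then $\delta=B-A(1-B)<B^2$, and (10) gives $(t+1)B>1$. For $B=1$ this follows from $t>0$. By the first inequality of (11),

$$t(t+1)\ge\sigma^2B(t+1)>\sigma^2 .$$

This establishes (9).

**Part 2.** By (8), $\max V\le K_+$. If $K_+-1\ge\mu$, then $K_+-1\in V$, again by (8). Otherwise $\max V\ge m\ge\mu-1>K_+-2$. The statement on $\min V$ follows by symmetry.

**Part 3.** For the Poisson distribution, $V$ consists of the $k\ge0$ with $k/\mu+\mu/(k+1)\le2$, that is,

$$-\rho-\tfrac12\le k-\mu\le\rho-\tfrac12 .$$

For $\mu=n(n+1)$ with an integer $n\ge1$, the candidate $k=n^2-1$ has distance exactly $\rho+\frac12$ from $\mu$. As $\mu\uparrow n(n+1)$, the point $k=n(n+2)$ is not a candidate, while $k-\mu-\rho\to-\frac12$. □

**Applications**

Every distribution whose generating polynomial has only real zeros is a Bernoulli sum. Theorem 2 therefore covers the numbers of cycles and of descents of a random permutation, and the other combinatorial examples in [13]. It covers the hypergeometric distribution [15], and Fisher's noncentral version, because the substitution $z\mapsto\omega z$ keeps the zeros real. Differences of independent Poisson variables are included as limits.

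### 2.3 General unimodal distributions

Without ratio–convexity we compare $f$ with a logistic curve. Being point symmetric, such a curve satisfies (1) with equality.

**Theorem 3.** (A sufficient condition)
*Let $f$ be unimodal, let $k\in V$ have width $d$, and put*

$$\theta=\frac{f(k+1)-f(k-1)}{f(k+1)+f(k-1)} .$$

*Then $k$ is valid if*

$$\delta(k+j)\ge\frac{\theta^2}{1+j^2\theta^2}\qquad\text{for all } 0<|j|<d \text{ with } k+j\in\Omega. \tag{13}$$

**Proof.** Let $c_j=\frac12\big((1+\theta)^j+(1-\theta)^j\big)$, with $0^0=1$. It suffices to show

$$f(k\pm j)\le f(k)\,\frac{(1\pm\theta)^j}{c_j},\qquad 1\le j\le d, \tag{14}$$

because the two bounds add up to $2f(k)$. By symmetry we treat the upper sign. We may assume $\theta>-1$, since otherwise $f(k+j)=0$ for all $j\ge1$.

From $c_j\ge1+\binom j2\theta^2$ we get, for $j\ge1$,

$$c_{j-1}c_{j+1}\ge1+(j^2-j+1)\theta^2\ge\frac{1+j^2\theta^2}{1+(j-1)\theta^2}\ge(1+j^2\theta^2)(1-\theta^2)^{j-1}.$$

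Moreover $c_{j-1}c_{j+1}-c_j^2=\theta^2(1-\theta^2)^{j-1}$. Hence

$$1-\frac{c_j^2}{c_{j-1}c_{j+1}}\le\frac{\theta^2}{1+j^2\theta^2}. \tag{15}$$

Put $u_j=c_jf(k+j)/\big((1+\theta)^jf(k)\big)$. Then $u_0=1$, and $u_1=\big(f(k-1)+f(k+1)\big)/\big(2f(k)\big)\le1$. By (13) and (15), $u_{j-1}u_{j+1}\le u_j^2$ for $1\le j<d$ with $k+j\in\Omega$. Beyond the support $u_j=0$. So $u_0,\dots,u_d$ is nonincreasing, which proves (14). □

**Remarks**

(i) Suppose that $\delta>0$ and that $1/\delta$ changes by at most $L$ between neighbors. Since $L|j|\le j^2+L^2/4$, a candidate is valid as soon as
$$\theta^2\big(1/\delta(k)+L^2/4\big)\le1 .$$

(ii) By Lemma 1, Theorem 1 concerns the case $L=1$. Its part 3 fails for every $L>1$. Define $f$ on $\mathbb Z$ by $f(\pm1)=(1\pm\frac14)f(0)$ and $1/\delta(j)=16+L|j|$. This sequence is log–concave, and it is summable because $\sum\delta(j)$ diverges in both directions. Since $a(2)>\frac54(\frac{15}{16})^2>1$, the candidate $k=0$ has width at least $2$. However,
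$$f(-2)+f(2)=\frac{17}8\Big(1-\frac1{16+L}\Big)f(0)>2f(0).$$

(iii) Failure also occurs in a classical family. The negative binomial probabilities $f(j)\propto\binom{j+6}{j}2^{-j}$ are proportional to $16,56,112,168,210,231,231,\dots$. With $m=5$, the center $k=2$ is a candidate of width $2$ and $k\pm2\in\Omega$. It is not valid, because $16+210>2\cdot112$.

(iv) Theorem 3 certifies some centers which (2) does not. For the weights $1,6,30,40,50,58,63,64$ on $\{0,\dots,7\}$ and $k=3$, we have $d=3$ and $\theta=\frac14$. Condition (13) holds, while (2) fails at $i=2$. We do not claim that (2) implies (13), so outside the ratio–convex class both tests remain of use.

## 3 Sampling Method

Let $f$ be ratio–convex. The procedure below uses the reflection scheme of PRD in [14] with the outermost valid centers. The exponential tails of PRD are replaced by geometric ones, as used in [5]. The immediate acceptance regions of [14] can be added without changing the number of trials.

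**Procedure PRG**

*Definition*

- Right side: $x(j)=m+j$ and $d=\max V-m$.
- Left side: $x(j)=m-1-j$ and $d=\max(m-1-\min V,\,0)$. This side is omitted if $f(m-1)=0$.
- On either side, $g_j=f(x(j))$ for $j\ge0$.

*Set–up*

For each side set $n=2d+1$ and $C=ng_d$. If $g_n>0$, set $\gamma=g_{n+1}/g_n$ and $T=g_n/(1-\gamma)$. Otherwise set $T=0$.

*Generation*

1. **Case distinction.** Choose a side together with its center or its tail, with probabilities proportional to the masses $C$ and $T$. For a center go to 2, for a tail go to 4.
2. **Center.** Generate $J$ uniformly on $\{0,\dots,2d\}$ and $Y\sim U(0,g_d)$. If $Y\le g_J$, deliver $x(J)$.
3. **Reflection.** If $2g_d-Y\le g_{2d-J}$, deliver $x(2d-J)$. Otherwise go to 1.
4. **Tail.** Generate $G$ with $P(G=l)=(1-\gamma)\gamma^l$, $l\ge0$, and $Y\sim U(0,g_n\gamma^G)$. If $Y\le g_{n+G}$, deliver $x(n+G)$. Otherwise go to 1.

The procedure needs $f$ only up to a constant factor. For a Bernoulli sum with known $\mu$ and $\sigma^2$, the set–up takes a bounded number of evaluations of $f$, by Theorem 2 and $|m-\mu|\le1$. For other ratio–convex distributions with known mode, Theorem 1 allows the ends of $V$ to be found by doubling and bisection.

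**Theorem 4.** (Expected number of trials)
*Let $f$ be ratio–convex, and let $\alpha_T$ be the expected number of trials of PRG.*

1. *PRG delivers a variate with law $f$.*
2. *$\alpha_T\le\frac32$. For this procedure the constant is best possible, even among Bernoulli sums.*
3. *Uniformly over all Bernoulli sums, as $\sigma\to\infty$,*
$$\alpha_T\to\frac{4e^{-1/2}+e^{-2}}{\sqrt{2\pi}}=1.02187\ldots$$

The value in part 3 agrees with the limiting normal case of [14, Table 1].

## A Appendix

**Proof of Theorem 4.** We consider one side at a time.

**Part 1.** Step 2 assigns area $g_j$ to each index $d\le j\le2d$, and area $g_d$ to each $j<d$. For $j<d$, Theorem 1 gives $g_{2d-j}\le2g_d-g_j\le g_d$. So step 3 adds exactly the missing area $g_j-g_d$.

By strict log–concavity, $\gamma<1$ and $g_{n+l}\le g_n\gamma^l$. So step 4 assigns area $g_j$ to each $j\ge n$. The procedure is therefore exact, and $\alpha_T$ is the sum of $C+T$ over both sides.

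**Part 2.** We prove

$$C\le\tfrac32\sum_{j<n}g_j,\qquad T\le\tfrac32\sum_{j\ge n}g_j. \tag{16}$$

Where $g_j>0$, put $y_j=1-g_{j+1}/g_j$. This sequence is concave and strictly increasing, and $y_0\ge0$. By the choice of $d$ we have $g_{j-1}+g_{j+1}\ge2g_j$ for all $j>d$, with strict inequality if $g_j>0$.

*The center.* For $d\le1$ we have $\sum_{j<n}g_j\ge(d+1)g_d\ge\frac23C$.

Let $d\ge2$ and $y=y_d$. Concavity gives $y_{d-l}\ge y(1-l/d)$, and hence $g_{d-l}-g_{d-l+1}\ge g_d\,y(1-l/d)$ for $1\le l\le d$. Summing, and using the convexity of $g$ beyond $d$, we obtain

$$g_{d-i}\ge g_d\Big(1+iy-\frac{i(i+1)}{2d}\,y\Big),\qquad g_{d+i}\ge g_d(1-iy),\qquad 1\le i\le d. \tag{17}$$

For $d=2$ this gives $g_0\ge g_1\ge g_2(1+y/2)$, while $g_3=g_2(1-y)$. Thus $g_0+\dots+g_3\ge4g_2\ge\frac23C$.

Let $d\ge3$. Since $x(d)\in V$, we have $g_{d-1}\le(1+y)g_d$, that is, $y_{d-1}\le y/(1+y)$. Together with $y_{d-1}\ge y(1-1/d)$ this gives $y\le1/(d-1)$. Summing (17) yields

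$$\sum_{j<n}g_j\ \ge\ g_d\Big(2d+1-\frac{(d+1)(d+2)}{6(d-1)}\Big)\ \ge\ \tfrac23\,C,$$

because $(d+1)(d+2)\le2(d-1)(2d+1)$ for $d\ge3$.

*The tail.* If $g_{n+1}=0$, then $T=g_n$ and there is nothing to prove. Otherwise put

$$z_j=\frac{g_j}{g_{j+1}}-1=\frac{y_j}{1-y_j},\qquad 0\le j\le n .$$

On the right side $z_j=b(m+1+j)-1$, which extends convexly to a nonpositive value at $j=-1$. On the left side $z_j=a(m-2-j)-1$, which extends convexly to a nonpositive value at $j=-2$. Hence $z_j/(j+1)$, respectively $z_j/(j+2)$, is nondecreasing for $j\ge0$. Since $z_j\ge0$, the sequence $z_j/(j+2)$ is nondecreasing in both cases. With $z=z_n$ we get

$$z_d\le\lambda z,\qquad z_{d+1}\le\nu z,\qquad\text{where }\ \lambda=\frac{d+2}{2d+3},\quad \nu=\frac{d+3}{2d+3}. \tag{18}$$

Strict convexity of $g$ at $d+1$ says

$$y_{d+1}<z_d,\qquad\text{or equivalently}\qquad y_{d+1}-y_d<y_dy_{d+1}. \tag{19}$$

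By concavity, therefore, $y_{n+l}\le y_n+l\,y_dy_{d+1}$ whenever $g_{n+l}>0$.

Put $M_0=\sum_{l\ge0}g_{n+l}$ and $M_1=\sum_{l\ge0}l\,g_{n+l}$. Log–concavity gives

$$M_1=\sum_{l\ge0}(l+1)g_{n+l+1}\le(1-y_n)(M_1+M_0),$$

so $M_1\le M_0/z$. By telescoping,

$$g_n=\sum_{l\ge0} y_{n+l}\,g_{n+l}\le y_nM_0+y_dy_{d+1}M_1 .$$

Thus $T=g_n/y_n\le(1+\eta)M_0$, where by (18)

$$\eta=\frac{y_dy_{d+1}}{y_nz}\le\frac{\lambda\nu\,(1+z)}{(1+\lambda z)(1+\nu z)} .$$

For $d\ge1$ we use $\lambda+\nu\ge1$ to get $\eta\le\lambda\nu\le\frac{12}{25}$. For $d=0$ the bound reads $\eta\le2/(3+2z)$. In this case (18) and (19) give $z/(1+z)=y_1<z_0\le\frac23z$, so $z>\frac12$ and $\eta<\frac12$. This proves (16), and hence $\alpha_T\le\frac32$.

*Sharpness.* For a single Bernoulli variable with $\frac13\le p<\frac12$ we have $m=0$, $V=\{0,1\}$ and $\alpha_T=3p$. This tends to $\frac32$ as $p\uparrow\frac12$.

**Part 3.** Let $\varphi$ be the standard normal density. The local limit theorem for finite Bernoulli sums (see [13]) states that

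$$\sup_j\big|\sigma f(j)-\varphi\big((j-\mu)/\sigma\big)\big|\le c/\sigma$$

with an absolute constant $c$. It passes to weak limits.

Take any sequence of Bernoulli sums with $\sigma\to\infty$. By Theorem 2, $d=\sigma+O(1)$ on each side. Hence $C\to2\varphi(1)$ and $\sigma g_n\to\varphi(2)$.

For fixed $0<\varepsilon<1$ and $h=\lfloor\varepsilon\sigma\rfloor$, log–concavity gives

$$\frac\sigma h\log\frac{g_{n+h}}{g_n}\ \le\ \sigma\log\gamma\ \le\ \frac\sigma h\log\frac{g_n}{g_{n-h}} .$$

The outer terms tend to $-2-\varepsilon/2$ and $-2+\varepsilon/2$. Since $\varepsilon$ is arbitrary, $\sigma(1-\gamma)\to2$, and so $T\to\varphi(2)/2$. Adding both sides gives $\alpha_T\to4\varphi(1)+\varphi(2)$. □
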